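\documentclass[journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\ten}[1]{\bm{\mathcal{#1}}}
\newcommand{\compl}{\mathbb{C}}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\ep}{\varepsilon}
\newcommand{\Tp}{\mathrm{T}}
\newcommand{\He}{\mathrm{H}}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\Off}{\mathrm{Off}}

\begin{document}

\title{A Short Derivation of the First-Order Factor Errors of the SECSI Framework for 3-D Noisy Low-Rank Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The SECSI framework computes an approximate Canonical Polyadic (CP) decomposition by combining a truncated higher-order singular value decomposition (HOSVD), a joint eigenvalue decomposition (JEVD), and a least squares fit. Cheema \emph{et al.} expressed the relative mean square error of each estimated factor matrix, at high SNR, in terms of the noise covariance matrix. In this work, we give a short and self-contained proof of their result. We write the noise in the bases formed by the true factors. In these coordinates the singular vectors cancel, and the JEVD splits into scalar equations. The proof covers real and complex data, all six JEVDs, and the degenerate case. It also bounds the expected remainder for any noise with finite second-order moments.
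\end{abstract}

\begin{IEEEkeywords}
Perturbation analysis, CP decomposition, joint eigenvalue decomposition, tensor signal processing.
\end{IEEEkeywords}

\section{Introduction}

The Canonical Polyadic (CP) decomposition represents a tensor by its rank-one components, which are collected in factor matrices. When the tensor is observed in noise, these matrices have to be estimated. The semi-algebraic framework based on simultaneous matrix diagonalizations (SECSI) \cite{SECSI} does so in three steps. It compresses the data by a truncated higher-order singular value decomposition (HOSVD) \cite{HOSVD}, obtains two factor matrices from a joint eigenvalue decomposition (JEVD), and fits the third by least squares (LS).

The accuracy of SECSI was analyzed by Cheema \emph{et al.} \cite{Cheema}. Their main result is that, at high SNR, the relative mean square factor error (rMSFE) of the $r$-th factor matrix $\bm F^{(r)}$ is
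\begin{equation}\label{eq:goal}
\mathrm{rMSFE}^{(r)}\approx
\frac{\mathrm{tr}\big(\bm L_{\bm F_r}\bm R_{\mathrm{nn}}\bm L_{\bm F_r}^{\He}\big)}{\|\bm F^{(r)}\|_\Fr^2},
\end{equation}
where $\bm R_{\mathrm{nn}}$ is the noise covariance matrix and $\bm L_{\bm F_r}$ is built from noiseless quantities. Their derivation imports perturbation analyses of the truncated HOSVD \cite{BaldaHOSVD} and of the JEVD \cite{BaldaJEVD}. It then passes the vectorized noise through a chain of matrices $\bm L_0,\dots,\bm L_7$, one of which contains the pseudo-inverse of an $M_3d^2\times d^2$ matrix, for rank $d$ and $M_3$ slices. An auxiliary statement, \cite[Theorem~1]{Cheema}, removes the scaling ambiguity. The analysis was extended to generalized unfoldings in \cite{Cheng}. We are not aware of a simpler derivation of \eqref{eq:goal} in the literature.

In this work, we prove both \eqref{eq:goal} and the auxiliary theorem from elementary matrix facts. Two choices make the proof short. First, we project the true factor matrices onto the \emph{estimated} subspaces and use the results as bases. The signal part of every slice is then exactly diagonal, so neither the singular vectors nor the core tensor need to be expanded. Second, we follow one matrix entry across all slices. Division by the pivot slice then acts as an oblique projection, and each unknown of the JEVD satisfies its own scalar equation. The chain of matrices is replaced by the three formulas of Proposition~\ref{prop:factors}.

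Several ingredients are known. Lemma~\ref{lem:sub} is a basis-free form of the subspace expansion of Li, Liu, and Vaccaro \cite{Li}. Perturbing a joint diagonalizer multiplicatively and solving the stationarity equations entry by entry is the method of Cardoso \cite{Cardoso} for unitary diagonalizers; see \cite{Afsari,Kuleshov} for congruences. Linearized multiplicative updates for the JEVD are used algorithmically in \cite{Andre}. The first-order insensitivity of joint eigenvalues to eigenvector errors appears in \cite{BaldaJEVD,He}. We prove what we need of these facts. Our contribution is the short route through the whole algorithm, together with a bound on the expected remainder, which is neglected in \cite{Cheema}.

Section~\ref{sec:model} states the model and the assumptions. Section~\ref{sec:pert} derives the first-order errors, and Section~\ref{sec:rmsfe} the rMSFE. Section~\ref{sec:ext} treats the other JEVDs and the degenerate case, and Section~\ref{sec:conc} concludes. The appendices prove the auxiliary theorem, check that our expressions equal those of \cite{Cheema}, and show that the assumption on the JEVD can always be met.

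\textit{Notation}: We write $\bm a$, $\bm A$, and $\ten A$ for vectors, matrices, and tensors, $\bm a_j$ for the $j$-th column of $\bm A$, $\bm e_j$ for a standard basis vector, and $\delta_{ij}$ for the Kronecker delta. The symbols $^\Tp$, $^\He$, $^+$, $\otimes$, $\diamond$, and $\times_r$ stand for the transpose, conjugate transpose, pseudo-inverse, Kronecker product, Khatri-Rao product, and $r$-mode product. The diagonal and off-diagonal parts of a matrix are $\mathrm{Ddiag}(\cdot)$ and $\Off(\cdot)$, and $\bm\Pi^\perp_{\bm f}=\bm I-\bm f\bm f^\He/\|\bm f\|^2$. Given $d\times d$ matrices $\bm G_1,\dots,\bm G_{M_3}$, such as the slices of a tensor, their $(i,j)$ \emph{fiber} is
\[
\bm g_{ij}=[\bm G_1(i,j),\dots,\bm G_{M_3}(i,j)]^\Tp .
\]

\section{Data Model}\label{sec:model}

We observe $\ten X=\ten X_0+\ten N\in\compl^{M_1\times M_2\times M_3}$, where
\[
\ten X_0=\ten I\times_1\bm A\times_2\bm B\times_3\bm C
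\]
and $\ten I$ is the $d\times d\times d$ identity tensor. The factor matrices $\bm A,\bm B,\bm C$ are also written $\bm F^{(1)},\bm F^{(2)},\bm F^{(3)}$. Until Section~\ref{sec:ext}, each has full column rank $d$. Unfoldings are ordered as in \cite{Cheema}, so that $[\ten X_0]_{(1)}=\bm A(\bm B\diamond\bm C)^\Tp$, and cyclically. The noise vector $\bm n=\mathrm{vec}\{[\ten N]_{(1)}\}$ has zero mean and finite covariance $\bm R_{\mathrm{nn}}=\mathbb E\{\bm n\bm n^\He\}$. We put $\ep=\|\bm n\|$. All arguments apply equally over $\mathbb R$.

Let $\hat{\bm U}_r$ contain $d$ dominant left singular vectors of $[\ten X]_{(r)}$. The projectors onto the estimated and the true subspaces are $\hat{\bm\Pi}_r=\hat{\bm U}_r\hat{\bm U}_r^\He$ and $\bm\Pi_r=\bm F^{(r)}\bm F^{(r)+}$. The 3-mode right-hand-side (rhs) branch of SECSI forms the $d\times d$ slices $\hat{\bm S}_k$ of
\begin{equation}\label{eq:core}
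\ten X\times_1\hat{\bm U}_1^\He\times_2\hat{\bm U}_2^\He\times_3\hat{\bm\Pi}_3
\end{equation}
and chooses a pivot slice $\hat{\bm S}_p$. It computes a diagonalizer $\hat{\bm T}$ from the indirect LS cost
\[
J(\bm T)=\sum_k\|\Off(\bm Y_k)\|_\Fr^2,\qquad
\bm Y_k=\bm T^{-1}\hat{\bm S}_k\hat{\bm S}_p^{-1}\bm T .
\]
With $\bm y_{ij}$ the fibers of the $\bm Y_k$ at $\bm T=\hat{\bm T}$, the estimates are
\begin{equation}\label{eq:est}
\hat{\bm A}=\hat{\bm U}_1\hat{\bm T},\quad
\hat{\bm c}_j=\bm y_{jj},\quad
\hat{\bm B}=[\ten X]_{(2)}(\hat{\bm C}\diamond\hat{\bm A})^{+\Tp}.
\end{equation}

The analysis in \cite{Cheema} uses the same pivot with and without noise, and it takes $\hat{\bm T}$ to be a first-order perturbation of the noiseless diagonalizer. We state these assumptions explicitly, the second in a weaker form. Both are needed only for small $\ep$.

\textit{(A1)} The index $p$ is fixed, and the row $\bm C(p,:)$ has no zero entry, i.e., the noiseless pivot slice is invertible.

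\textit{(A2)} The cost $J$ is stationary at $\hat{\bm T}$ under adding a multiple of any column $i$ to any column $j\ne i$, either with or without restoring the length of column $j$. Moreover, $\|\hat{\bm A}\bm P-\bm A\|_\Fr\le\rho$ for some permuted diagonal matrix $\bm P$ with $\mathrm{cond}(\bm P)\le\kappa$. Here $\kappa$ is any fixed constant, and $\rho>0$ is a sufficiently small constant.

The stationarity condition holds at every local minimizer of $J$, whether unconstrained or restricted to unit-norm columns. For global minimizers with unit-norm columns, all of (A2) holds automatically (Appendix~\ref{app:min}). The radius $\rho$ and the constants in $\Or(\cdot)$ depend only on the true factor matrices and on $\kappa$. Expansions are understood for sufficiently small $\ep$.

\section{First-Order Perturbation Analysis}\label{sec:pert}

The noise enters the first two steps only through the linear expressions
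\begin{align}
\bm H_r&=(\bm I-\bm\Pi_r)\,[\ten N]_{(r)}\,[\ten X_0]_{(r)}^+\,\bm F^{(r)},\label{eq:H}\\
\ten W&=\ten N\times_1\bm A^+\times_2\bm B^+\times_3\bm\Pi_3 .\label{eq:W}
\end{align}
The fibers of $\ten W$ are denoted by $\bm w_{ij}$. We repeatedly use that $\bm F^+=(\bm F^\He\bm F)^{-1}\bm F^\He$ is smooth at matrices of full column rank.

\subsection{Perturbation of the Truncated HOSVD}

\begin{lemma}\label{lem:sub}
We have $\hat{\bm\Pi}_r\bm F^{(r)}=\bm F^{(r)}+\bm H_r+\Or(\ep^2)$ and $\hat{\bm\Pi}_r=\bm\Pi_r+\Or(\ep)$.
\end{lemma}

\begin{proof}
Drop the index $r$, write $\bm X=\bm X_0+\bm N$ for the unfoldings, and put $\hat{\bm\Gamma}=\bm I-\hat{\bm\Pi}$. Since $\bm X$ is within $\ep$ of a matrix of rank $d$, its discarded singular values are at most $\ep$. Hence both terms on the right of
\[
\hat{\bm\Gamma}\bm X\bm X_0^\He=\hat{\bm\Gamma}\bm X\bm X^\He-\hat{\bm\Gamma}\bm X\bm N^\He
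\]
have spectral norm at most $\ep^2$. As $\bm X_0^+=\bm X_0^\He(\bm X_0\bm X_0^\He)^+$, we get $\hat{\bm\Gamma}\bm X\bm X_0^+=\Or(\ep^2)$. The matrices $\bm F$ and $\bm X_0$ have the same column space, so $\bm F=(\bm X-\bm N)\bm X_0^+\bm F$ and
\[
\hat{\bm\Pi}\bm F-\bm F=-\hat{\bm\Gamma}\bm F=\hat{\bm\Gamma}\bm N\bm X_0^+\bm F+\Or(\ep^2).
\]
In particular, $\hat{\bm\Pi}\bm F=\bm F+\Or(\ep)$ has rank $d$, so $\hat{\bm\Pi}=(\hat{\bm\Pi}\bm F)(\hat{\bm\Pi}\bm F)^+=\bm\Pi+\Or(\ep)$. We may therefore replace $\hat{\bm\Gamma}\bm N$ by $(\bm I-\bm\Pi)\bm N$ in the last display.
\end{proof}

We now choose the bases $\bm T_1=\hat{\bm U}_1^\He\bm A$ and $\bm T_2=\hat{\bm U}_2^\He\bm B$. They are invertible by Lemma~\ref{lem:sub}. For $r=1,2$, the matrix
\[
\bm T_r^{-1}\hat{\bm U}_r^\He=(\hat{\bm\Pi}_r\bm F^{(r)})^+=\bm F^{(r)+}+\Or(\ep)
\]
maps $\bm F^{(r)}$ exactly to $\bm I$. Multiplying \eqref{eq:core} by $\bm T_1^{-1}$ and $\bm T_2^{-1}$ in the first two modes thus gives $\ten I\times_3(\hat{\bm\Pi}_3\bm C)+\ten W+\Or(\ep^2)$. If $\bm D_k$ is the diagonal matrix formed from the row $\bm C(k,:)$, this reads
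\begin{equation}\label{eq:slices}
\begin{aligned}
\hat{\bm S}_k&=\bm T_1(\bm D_k+\bm G_k)\bm T_2^\Tp,\\
\bm g_{ij}&=\bm w_{ij}+\delta_{ij}\bm H_3\bm e_j+\Or(\ep^2).
\end{aligned}
\end{equation}

\subsection{Perturbation of the JEVD Estimates}

By (A2),
\[
\bm T_1^{-1}\hat{\bm T}\bm P=\bm I+\bm T_1^{-1}\hat{\bm U}_1^\He(\hat{\bm A}\bm P-\bm A)=\bm I+\Or(\rho).
\]
After reordering the columns of $\hat{\bm T}$, we can therefore write
\begin{equation}\label{eq:T}
\hat{\bm T}=\bm T_1(\bm I+\bm Z)\bm\Lambda .
\end{equation}
Here $\bm Z=[z_{ij}]=\Or(\rho)$ has zero diagonal, and $\bm\Lambda$ is diagonal with entries $\lambda_j$ and bounded condition number. Define the oblique projectors
\[
\bm Q_i=\bm I-\bm c_i\bm e_p^\Tp/\bm c_i(p).
\]
The null space of $\bm Q_i$ is spanned by $\bm c_i$, so $\bm Q_i\bm c_j\ne\bm 0$ for $i\ne j$.

\begin{lemma}\label{lem:jevd}
For $i\ne j$, we have $z_{ij}=(\bm Q_i\bm c_j)^+\bm Q_i\bm w_{ij}+\Or(\ep^2)$.
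\end{lemma}

\begin{proof}
Put $\eta=\ep+\|\bm Z\|_\Fr$ and write $(\bm I+\bm Z)^{-1}(\bm D_k+\bm G_k)=\bm D_k+\bm V_k$, so that $\bm V_k=\bm G_k-\bm Z\bm D_k+\Or(\eta^2)$. By \eqref{eq:slices} and \eqref{eq:T},
\begin{align*}
\bm\Lambda\bm Y_k\bm\Lambda^{-1}&=(\bm D_k+\bm V_k)(\bm D_p+\bm V_p)^{-1}\\
&=(\bm D_k+\bm V_k-\bm D_k\bm D_p^{-1}\bm V_p)\bm D_p^{-1}+\Or(\eta^2).
\end{align*}
In terms of fibers, this is
\begin{equation}\label{eq:fiber}
\bm y_{ij}=\frac{\lambda_j}{\lambda_i\,\bm c_j(p)}
\big[\delta_{ij}\bm c_j+\bm Q_i(\bm g_{ij}-z_{ij}\bm c_j)\big]+\Or(\eta^2).
\end{equation}

Fix $i\ne j$. The update in (A2) is a curve $\hat{\bm T}(\bm I+t\bm\Omega+\Or(t^2))$ with real $t$ and $\bm\Omega=\omega\bm e_i\bm e_j^\Tp+\gamma\bm e_j\bm e_j^\Tp$. The scalar $\omega$ is arbitrary with $|\omega|=1$, and $\gamma$ accounts for the optional rescaling, so $|\gamma|\le\mathrm{cond}(\hat{\bm T})=\Or(1)$. The derivative of $\bm Y_k$ at $t=0$ is $\bm Y_k\bm\Omega-\bm\Omega\bm Y_k$. Since $\bm Y_k=\bm D_k\bm D_p^{-1}+\Or(\eta)$, all fibers of this derivative are $\Or(\eta)$, except for the $(i,j)$ fiber. Up to $\Or(\eta)$, that fiber equals
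\[
\omega\Big(\frac{\bm c_i}{\bm c_i(p)}-\frac{\bm c_j}{\bm c_j(p)}\Big)=-\frac{\omega\,\bm Q_i\bm c_j}{\bm c_j(p)} .
\]
Because $\Off(\bm Y_k)=\Or(\eta)$, stationarity gives
\[
0=\frac{dJ}{dt}=-2\,\mathrm{Re}\Big\{\Big(\frac{\omega\,\bm Q_i\bm c_j}{\bm c_j(p)}\Big)^{\!\He}\bm y_{ij}\Big\}+\Or(\eta^2).
\]
This holds for every $\omega$, so $(\bm Q_i\bm c_j)^\He\bm y_{ij}=\Or(\eta^2)$. Inserting \eqref{eq:fiber} yields the claim with $\Or(\eta^2)$ in place of $\Or(\ep^2)$. In particular, $\|\bm Z\|_\Fr=\Or(\ep+\|\bm Z\|_\Fr^2)$. Since $\bm Z=\Or(\rho)$ and $\rho$ is small, the quadratic term can be absorbed on the left. Hence $\eta=\Or(\ep)$.
\end{proof}

\subsection{Perturbation of the Factor Matrix Estimates}

\begin{proposition}\label{prop:factors}
After reordering and rescaling their columns, the estimates satisfy $\hat{\bm F}^{(r)}=\bm F^{(r)}+\Delta\bm F^{(r)}+\Or(\ep^2)$, where
\begin{align}
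\Delta\bm a_j&=\bm H_1\bm e_j+\sum_{i\ne j}\bm a_i\,(\bm Q_i\bm c_j)^+\bm Q_i\bm w_{ij},\label{eq:dA}\\
\Delta\bm c_j&=\bm H_3\bm e_j+\bm w_{jj},\label{eq:dC}\\
\Delta\bm B&=\big([\ten N]_{(2)}-\bm B\,\Delta\bm K^\Tp\big)\bm K^{+\Tp},\label{eq:dB}
\end{align}
with $\bm K=\bm C\diamond\bm A$ and $\Delta\bm K=\Delta\bm C\diamond\bm A+\bm C\diamond\Delta\bm A$.
\end{proposition}

\begin{proof}
By \eqref{eq:T}, $\hat{\bm A}\bm\Lambda^{-1}=\hat{\bm\Pi}_1\bm A(\bm I+\bm Z)$, and the two lemmas give \eqref{eq:dA}. With $\theta=\bm g_{jj}(p)/\bm c_j(p)=\Or(\ep)$, the case $i=j$ of \eqref{eq:fiber} reads
\[
\bm c_j(p)\,\hat{\bm c}_j=(1-\theta)\bm c_j+\bm g_{jj}+\Or(\ep^2).
\]
Dividing by $1-\theta$ gives \eqref{eq:dC}. These rescalings only rescale the columns of $\hat{\bm B}$. Afterwards, $\hat{\bm K}=\hat{\bm C}\diamond\hat{\bm A}=\bm K+\Delta\bm K+\Or(\ep^2)$ has full column rank, so
\[
\hat{\bm B}-\bm B=\big([\ten N]_{(2)}-\bm B(\hat{\bm K}-\bm K)^\Tp\big)\hat{\bm K}^{+\Tp}
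\]
holds exactly. The first factor is $\Or(\ep)$ and $\hat{\bm K}^+=\bm K^++\Or(\ep)$, which gives \eqref{eq:dB}.
\end{proof}

\section{Closed-Form rMSFE Expressions}\label{sec:rmsfe}

\subsection{Preliminary Definitions}

The error measure is $\mathrm{rMSFE}^{(r)}=\mathbb E\{\ell_r\}$, where
\[
\ell_r=\inf_{\bm P}\frac{\|\bm F^{(r)}-\hat{\bm F}^{(r)}\bm P\|_\Fr^2}{\|\bm F^{(r)}\|_\Fr^2}
\]
and $\bm P$ ranges over the permuted diagonal matrices. The estimates are taken to be measurable functions of the data. For large $\ep$ they may be arbitrary, since letting $\bm P\to\bm 0$ shows that $0\le\ell_r\le1$ in any case. The effect of the optimal scaling is described by the following statement, which is \cite[Theorem~1]{Cheema} for matrices of any shape.

\begin{theorem}\label{thm:scale}
Let $\bm F$ have nonzero columns, let $\tilde{\bm P}$ be diagonal and invertible, and let $\bm P_{\mathrm{opt}}$ minimize $\|\bm F-(\bm F+\Delta\bm F)\tilde{\bm P}\bm P\|_\Fr$ over diagonal $\bm P$. Then, as $\Delta\bm F\to\bm 0$,
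\begin{multline*}
\bm F-(\bm F+\Delta\bm F)\tilde{\bm P}\bm P_{\mathrm{opt}}\\
=\bm F\,\mathrm{Ddiag}(\bm F^\He\Delta\bm F)\,\mathrm{Ddiag}(\bm F^\He\bm F)^{-1}\\
-\Delta\bm F+\Or(\|\Delta\bm F\|_\Fr^2).
\end{multline*}
That is, its $j$-th column is $-\bm\Pi^\perp_{\bm f_j}\Delta\bm f_j$ to first order.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:scale}.
\end{proof}

The expressions \eqref{eq:dA}--\eqref{eq:dB} are linear in the noise and do not involve its conjugate. They therefore define deterministic matrices $\bm L_{\bm F_r}$ through
\begin{equation}\label{eq:L}
\bm L_{\bm F_r}\bm n=-\,\mathrm{vec}\big\{[\bm\Pi^\perp_{\bm f_1}\Delta\bm f_1,\dots,\bm\Pi^\perp_{\bm f_d}\Delta\bm f_d]\big\},
\end{equation}
where $\bm f_j$ and $\Delta\bm f_j$ are the columns of $\bm F^{(r)}$ and $\Delta\bm F^{(r)}$. Appendix~\ref{app:same} checks that these are the matrices of the same name in \cite{Cheema}.

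\subsection{Factor Matrices rMSFE Expressions}

\begin{theorem}\label{thm:main}
Under (A1) and (A2), there is a constant $c$, independent of the noise distribution, such that for $r=1,2,3$
\[
\bigg|\mathrm{rMSFE}^{(r)}-\frac{\mathrm{tr}\big(\bm L_{\bm F_r}\bm R_{\mathrm{nn}}\bm L_{\bm F_r}^\He\big)}{\|\bm F^{(r)}\|_\Fr^2}\bigg|
\le c\,\mathbb E\{\min(\ep^2,\ep^3)\}.
\]
If $\bm n=\sigma\bm n_0$ for a fixed random vector $\bm n_0$ with finite second-order moments, the right-hand side is $o(\sigma^2)$ as $\sigma\to0$.
\end{theorem}

\begin{proof}
For small $\ep$, the column ordering of Proposition~\ref{prop:factors} has error $\Or(\ep^2)$. Every other ordering has error bounded away from zero, because no two columns of $\bm F^{(r)}$ are parallel. Theorem~\ref{thm:scale} therefore gives
\[
\ell_r-\|\bm L_{\bm F_r}\bm n\|^2/\|\bm F^{(r)}\|_\Fr^2=\Or(\ep^3)
\]
for $\ep$ below some $\ep_0>0$. For $\ep\ge\ep_0$, the left-hand side is bounded in modulus by a constant times $\ep^2$, since $\ell_r\le1\le\ep^2/\ep_0^2$. Its modulus is thus at most $c\min(\ep^2,\ep^3)$ for every $\bm n$. Taking expectations proves the bound, as $\mathbb E\{\|\bm L\bm n\|^2\}=\mathrm{tr}(\bm L\bm R_{\mathrm{nn}}\bm L^\He)$. Finally, $\mathbb E\{\min(\|\bm n_0\|^2,\sigma\|\bm n_0\|^3)\}\to0$ by dominated convergence.
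\end{proof}

As an illustration, let $\bm R_{\mathrm{nn}}=\sigma^2\bm I$, and let $\bm\alpha_j$ and $\bm\beta_j$ be the rows of $\bm A^+$ and $\bm B^+$. By \eqref{eq:dC}, the vector $\bm\Pi^\perp_{\bm c_j}\Delta\bm c_j$ is the sum of the orthogonal vectors
\begin{gather*}
(\bm I-\bm\Pi_3)[\ten N]_{(3)}(\bm A\diamond\bm B)^{+\Tp}\bm e_j,\\
\bm\Pi^\perp_{\bm c_j}\bm\Pi_3[\ten N]_{(3)}(\bm\alpha_j\otimes\bm\beta_j)^\Tp .
\end{gather*}
The two projectors have ranks $M_3-d$ and $d-1$, so
\begin{multline*}
\mathrm{rMSFE}^{(3)}=\frac{\sigma^2}{\|\bm C\|_\Fr^2}\Big[(M_3-d)\|(\bm A\diamond\bm B)^+\|_\Fr^2\\
+(d-1)\sum_j\|\bm\alpha_j\|^2\|\bm\beta_j\|^2\Big]+o(\sigma^2).
\end{multline*}
The leading term does not depend on the pivot.

\section{Extensions}\label{sec:ext}

\subsection{Extension to the Other JEVDs}

The left-hand-side branch diagonalizes the matrices $(\hat{\bm S}_p^{-1}\hat{\bm S}_k)^\Tp=\hat{\bm S}_k^\Tp(\hat{\bm S}_p^\Tp)^{-1}$. It is therefore the rhs branch applied to $\ten X$ with its first two modes exchanged. The 1-mode and 2-mode branches are obtained by moving that mode to the third position. The six branches thus correspond to the six permutations of the modes, and Theorem~\ref{thm:main} applies to each after permuting the factor matrices and the noise entries.

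\subsection{Extension to the Degenerate Case}

Suppose that one dimension is smaller than $d$. As in \cite[Sec.~V-B]{Cheema}, we use the two branches that slice along this mode, which we label as the third. Let $\bm A$ and $\bm B$ have rank $d$, and let no two columns of $\bm C$ be parallel, as uniqueness of the decomposition requires. The third mode is not truncated. We set $\hat{\bm\Pi}_3=\bm\Pi_3=\bm I$, so that $\bm H_3=\bm 0$ and Lemma~\ref{lem:sub} is trivial for $r=3$.

Elsewhere in the proofs, the rank of $\bm C$ served only to ensure that its columns are not parallel and that $\bm B\diamond\bm C$ and $\bm C\diamond\bm A$ have rank $d$. The latter still holds, since $\bm A$ and $\bm B$ have rank $d$ and $\bm C$ has no zero column. Proposition~\ref{prop:factors} and Theorem~\ref{thm:main} therefore remain valid.

\section{Conclusions}\label{sec:conc}

We have proved the rMSFE expressions of \cite{Cheema} without relying on earlier perturbation analyses. In the bases given by the projected true factors, the single fiber identity \eqref{eq:fiber} determines both outputs of the JEVD, and the LS step follows from an exact identity. Since the relative error is bounded, finite second-order moments suffice to control the expected remainder.

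\appendices

\section{Proof of Theorem~\ref{thm:scale}}\label{app:scale}

The problem separates over the columns. The multiple of $\hat{\bm f}=\bm f+\Delta\bm f$ closest to $\bm f$ is the orthogonal projection of $\bm f$ onto $\hat{\bm f}$. Since $\bm\Pi^\perp_{\hat{\bm f}}\hat{\bm f}=\bm 0$, the residual is
\[
\bm\Pi^\perp_{\hat{\bm f}}\bm f=-\bm\Pi^\perp_{\hat{\bm f}}\Delta\bm f=-\bm\Pi^\perp_{\bm f}\Delta\bm f+\Or(\|\Delta\bm f\|^2).
\]
The leading term equals $\bm f\,(\bm f^\He\Delta\bm f)/\|\bm f\|^2-\Delta\bm f$, as claimed. \hfill$\square$

\section{Agreement with the Expressions of \cite{Cheema}}\label{app:same}

This comparison is not used in the proofs above. We apply the matrices of \cite[Sec.~IV-B]{Cheema} to $\bm n$ and undo the vectorization. Let $\bm U_r$ contain the noiseless signal singular vectors, and put $\bar{\bm T}_r=\bm U_r^\He\bm F^{(r)}$. Here $\bm G_k$ denotes the linear part of the matrix in \eqref{eq:slices}.

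We have $\bm U_r^\He=\bar{\bm T}_r\bm F^{(r)+}$, and the linear term $\Delta\bm U_r$ of \cite[eq.~(10)]{Cheema} satisfies $\Delta\bm U_r\bar{\bm T}_r=\bm H_r$. Hence $\bm L_0$ and $\bm L_1$ produce the tensor $(\ten W+\ten I\times_3\bm H_3)\times_1\bar{\bm T}_1\times_2\bar{\bm T}_2$, and $\bm L_2^{(k)}$ selects its slice $\bar{\bm T}_1\bm G_k\bar{\bm T}_2^\Tp$. Next, $\bm L_3^{(k)}$ produces $\bar{\bm T}_1\bm E_k\bar{\bm T}_1^{-1}$, where
\[
\bm E_k=(\bm G_k-\bm D_k\bm D_p^{-1}\bm G_p)\bm D_p^{-1}
\]
has the fibers $\bm Q_i\bm g_{ij}/\bm c_j(p)$. By \cite[eqs.~(31)--(35)]{Cheema}, $\bm L_4$ produces $\bar{\bm T}_1\bm Z$ for a matrix $\bm Z$ that minimizes
\begin{multline*}
\sum_k\big\|\Off(\bm E_k+\bm D_k\bm D_p^{-1}\bm Z-\bm Z\bm D_k\bm D_p^{-1})\big\|_\Fr^2\\
=\sum_{i\ne j}\|\bm Q_i(\bm w_{ij}-z_{ij}\bm c_j)\|^2/|\bm c_j(p)|^2 .
\end{multline*}
Its off-diagonal entries are thus $(\bm Q_i\bm c_j)^+\bm Q_i\bm w_{ij}$.

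It follows that $\bm L_6$ produces $\bm H_1+\bm A\bm Z=\Delta\bm A+\bm A\bm\Theta_1$, while $\bm L_5$ produces the matrix with columns $\bm Q_j\bm g_{jj}$, which is $\Delta\bm C+\bm C\bm\Theta_3$. Both $\bm\Theta_1$ and $\bm\Theta_3$ are diagonal. The matrix $\bm L_7$ evaluates \eqref{eq:dB} at these two matrices, giving $\Delta\bm B-\bm B(\bm\Theta_1+\bm\Theta_3)$. Finally, $\bm L_{\bm F_r}$ applies $-\bm\Pi^\perp_{\bm f_j}$ to column $j$. This removes the terms containing $\bm\Theta_1$ and $\bm\Theta_3$ and leaves \eqref{eq:L}. In the printed formula for $\bm L_{\bm F_3}$, the factor $\bm F^{(1)\He}$ is a misprint and is read as $\bm F^{(3)\He}$.

\section{Global Minimizers Satisfy (A2)}\label{app:min}

We show that, under (A1) and for small $\ep$, the cost $J$ attains its minimum over the invertible matrices with unit-norm columns, and that every minimizer satisfies (A2). We use Gershgorin's theorem: each eigenvalue lies in a disc centered at a diagonal entry, whose radius is the absolute off-diagonal sum of that row, and pairwise disjoint discs contain one eigenvalue each.

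By \eqref{eq:slices}, normalizing the columns of $\bm T_1$ gives a matrix of cost $\Or(\ep^2)$. Let $\bm T$ be invertible, with unit-norm columns and no larger cost. The vectors $\bm c_j/\bm c_j(p)$ are distinct, so we can fix scalars $\mu_k$ for which $\bm D=\sum_k\mu_k\bm D_k\bm D_p^{-1}$ has distinct diagonal entries. With $\bm V=\bm T_1^{-1}\bm T$ and $\bm Y=\sum_k\mu_k\bm Y_k$, we have
\[
\bm V\bm Y=(\bm D+\Or(\ep))\bm V,\qquad \Off(\bm Y)=\Or(\ep).
\]
By Gershgorin's theorem for $\bm D+\Or(\ep)$, each diagonal entry of $\bm D$ is within $\Or(\ep)$ of an eigenvalue of $\bm Y$. By the same theorem for $\bm Y$, it is within $\Or(\ep)$ of a diagonal entry of $\bm Y$. The entries of $\bm D$ are separated, so this matching is a bijection, and $\bm Y=\bm D+\Or(\ep)$ after reordering the columns of $\bm T$.

The column norms of $\bm V$ are bounded above and away from zero. Hence $\bm V\bm D-\bm D\bm V=\Or(\ep)$, and so $\bm V=\bm\Lambda+\Or(\ep)$ with $\bm\Lambda$ diagonal and $\bm\Lambda,\bm\Lambda^{-1}$ bounded. Thus $\bm T^{-1}$ is bounded on this sublevel set, which is therefore compact and contains a minimizer. Every minimizer is stationary and satisfies $\hat{\bm U}_1\bm T\bm\Lambda^{-1}=\hat{\bm\Pi}_1\bm A\bm V\bm\Lambda^{-1}=\bm A+\Or(\ep)$. This is (A2), with $\kappa$ depending only on the true factor matrices. \hfill$\square$

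\begin{thebibliography}{12}

\bibitem{SECSI}
F.~Roemer and M.~Haardt, ``A semi-algebraic framework for approximate CP decompositions via simultaneous matrix diagonalizations (SECSI),'' \emph{Signal Processing}, vol.~93, no.~9, 2013.

\bibitem{HOSVD}
L.~De~Lathauwer, B.~De~Moor, and J.~Vandewalle, ``A multilinear singular value decomposition,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~21, no.~4, 2000.

\bibitem{Cheema}
S.~A. Cheema, E.~R. Balda, Y.~Cheng, M.~Haardt, A.~Weiss, and A.~Yeredor, ``First-order perturbation analysis of the SECSI framework for the approximate CP decomposition of 3-D noise-corrupted low-rank tensors,'' arXiv:1710.06693, 2017.

\bibitem{BaldaHOSVD}
E.~R. Balda \emph{et al.}, ``First-order perturbation analysis of low-rank tensor approximations based on the truncated HOSVD,'' in \emph{Proc. Asilomar Conf. Signals, Systems, and Computers}, 2016.

\bibitem{BaldaJEVD}
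E.~R. Balda, S.~A. Cheema, A.~Weiss, A.~Yeredor, and M.~Haardt, ``Perturbation analysis of joint eigenvalue decomposition algorithms,'' in \emph{Proc. IEEE ICASSP}, 2017.

\bibitem{Cheng}
Y.~Cheng, S.~A. Cheema, M.~Haardt, A.~Weiss, and A.~Yeredor, ``First-order perturbation analysis of SECSI with generalized unfoldings,'' in \emph{Proc. IEEE ICASSP}, 2018.

\bibitem{Li}
F.~Li, H.~Liu, and R.~J. Vaccaro, ``Performance analysis for DOA estimation algorithms: Unification, simplification, and observations,'' \emph{IEEE Trans. Aerosp. Electron. Syst.}, vol.~29, no.~4, 1993.

\bibitem{Cardoso}
J.-F. Cardoso, ``Perturbation of joint diagonalizers,'' T\'el\'ecom Paris, Tech. Rep., 1994.

\bibitem{Afsari}
B.~Afsari, ``Sensitivity analysis for the problem of matrix joint diagonalization,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~30, no.~3, pp.~1148--1171, 2008.

\bibitem{Kuleshov}
V.~Kuleshov, A.~Chaganty, and P.~Liang, ``Simultaneous diagonalization: The asymmetric, low-rank, and noisy settings,'' arXiv:1501.06318, 2015.

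\bibitem{Andre}
R.~Andr\'e, X.~Luciani, and E.~Moreau, ``Joint eigenvalue decomposition algorithms based on first-order Taylor expansion,'' \emph{IEEE Trans. Signal Process.}, vol.~68, 2020.

\bibitem{He}
H.~He, D.~Kressner, and B.~Plestenjak, ``Randomized methods for computing joint eigenvalues, with applications to multiparameter eigenvalue problems and root finding,'' arXiv:2409.00500, 2024.

\end{thebibliography}

\end{document}
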